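\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\E{\mathbb{E}}\def\R{\mathbb{R}}\def\dd{\mathrm{d}}\def\eps{\varepsilon}
\def\<{\langle}\def\>{\rangle}\def\sT{\mathsf{T}}\def\op{\mathrm{op}}
\def\mmse{\mathsf{mmse}}\def\Err{\mathsf{Err}}\def\alg{\mathrm{alg}}\def\init{\mathrm{init}}
\def\rs{\mathrm{s}}\def\rf{\mathrm{f}}\def\sd{\mathsf{d}}
\def\bth{\boldsymbol{\theta}}\def\brho{\boldsymbol{\rho}}\def\bGa{\boldsymbol{\Gamma}}\def\bLa{\boldsymbol{\Lambda}}
\def\bA{\boldsymbol{A}}\def\bB{\boldsymbol{B}}\def\bD{\boldsymbol{D}}\def\bG{\boldsymbol{G}}
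\def\bH{\boldsymbol{H}}\def\bI{\boldsymbol{I}}\def\bJ{\boldsymbol{J}}\def\bK{\boldsymbol{K}}
\def\bM{\boldsymbol{M}}\def\bO{\boldsymbol{O}}\def\bP{\boldsymbol{P}}\def\bS{\boldsymbol{S}}
\def\bX{\boldsymbol{X}}\def\bY{\boldsymbol{Y}}
\def\ba{\boldsymbol{a}}\def\bb{\boldsymbol{b}}\def\be{\boldsymbol{e}}\def\bff{\boldsymbol{f}}
\def\bg{\boldsymbol{g}}\def\bh{\boldsymbol{h}}\def\bm{\boldsymbol{m}}\def\br{\boldsymbol{r}}
\def\bs{\boldsymbol{s}}\def\bu{\boldsymbol{u}}\def\bv{\boldsymbol{v}}\def\bw{\boldsymbol{w}}
\def\by{\boldsymbol{y}}\def\bz{\boldsymbol{z}}\def\hbm{\hat{\boldsymbol{m}}}
\def\cD{\mathcal{D}}\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}\def\cK{\mathcal{K}}\def\cN{\mathcal{N}}\def\cU{\mathcal{U}}\def\cV{\mathcal{V}}\def\cZ{\mathcal{Z}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\Var}{Var}

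\title{Posterior Sampling in Wasserstein Distance for Incoherent\\ Deterministic Designs via Bounded-Gain Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion samplers for high-dimensional posteriors are usually justified by showing that an estimator of the posterior mean is accurate and Lipschitz continuous. In linear regression, the existing arguments rely on a Gaussian design.

We instead propagate the mean by a Kalman-type recursion with a bounded, regular gain matrix. We show that the error of this recursion at the final time controls the error of the whole simulated diffusion. For regression with a product prior, this gives an error bound that can be evaluated by forward simulation, for any design of bounded norm.

We then prove that the bound can be made arbitrarily small for designs whose Gram matrix has asymptotically incoherent powers, provided state evolution has only strictly stable fixed points along the diffusion. The prior may be compactly supported or a finite Gaussian mixture. If it is symmetric, the design may be completely deterministic; otherwise its columns need random signs. The sampler reaches any fixed accuracy in normalized Wasserstein distance with a bounded number of matrix-vector products. For incoherent tight frames, and for Gaussian designs, the stability condition holds at every sampling ratio above the message passing threshold.
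\end{abstract}

\tableofcontents

\section{Introduction}

Let $\bth\in\R^p$ be drawn from a known prior, and let $\bD$ be data generated from $\bth$ by a known mechanism. Much of Bayesian computation reduces to drawing samples from the conditional law $\mu_{\bD}$ of $\bth$ given $\bD$.

Montanari and Wu \cite{MW23}, building on \cite{EMS22}, proposed to do this by simulating Eldan's stochastic localization process \cite{Eld13}, whose drift is a posterior mean. Their general theorem requires an estimator of this mean that has squared error $o(p)$ and is approximately Lipschitz. For linear regression, their main result verifies both properties when the design has i.i.d.\ Gaussian entries and the sampling ratio exceeds a large constant. They conjecture that sampling remains possible down to the threshold of approximate message passing (AMP), and they name the Lipschitz property as the obstacle \cite[Remark 1.2]{MW23}. They also expect extensions to other random designs \cite[Remark 5.1]{MW23}.

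In that work accuracy is deduced from a replica formula, and the Lipschitz property from a local convexity theorem for Gaussian matrices. Neither argument applies to a fixed matrix, such as a set of rows of a Hadamard transform. This paper treats such matrices by combining two ideas:
\begin{itemize}
\item[$(i)$] Update the estimate of the mean incrementally, through a gain matrix of bounded norm. A recursion of this kind forgets its errors at a bounded rate. If it is correct at the final time, it must therefore have been correct throughout.
\item[$(ii)$] Choose the observation process so that the posterior at the final time is a product measure. Correctness at that time can then be checked directly.
\end{itemize}

\subsection{A diffusion that carries its own drift}

Following \cite{MW23}, let $\bH$ be a matrix with $p$ columns, possibly depending on $\bD$, and set
\begin{align}\label{eq:obs}
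\by(t)=t\bH\bth+\bG(t),\qquad t\in[0,1],
\end{align}
where $\bG$ is a standard Brownian motion independent of $(\bth,\bD)$. Let $\cF(t)$ be generated by $\bD$ and $(\by(s))_{s\le t}$, and let $\bm(t)=\E[\bth\mid\cF(t)]$. By the innovation theorem \cite[Chapter 7]{LS01},
\begin{align}\label{eq:innov}
\bB(t)=\by(t)-\int_0^t\bH\bm(s)\,\dd s
\end{align}
is an $\cF(t)$-Brownian motion. In particular it is independent of $\bD$.

The mean evolves as $\dd\bm=\Cov(\bth\mid\cF(t))\bH^\sT\dd\bB$. We replace the intractable coefficient by a computable \emph{gain} $\bK$, and use the resulting equation in two ways:
\begin{align*}
\text{sampler:}&\quad \dd\by^\rs=\bH\bm^\rs\dd t+\dd\bB,\qquad \dd\bm^\rs=\bK\,\dd\bB,\\
\text{filter:}&\quad \dd\bm^\rf=\bK\,(\dd\by-\bH\bm^\rf\dd t).
\end{align*}
The sampler is run on the observed data. The filter is a test, which can be run on a simulated triple $(\bth,\bD,\by)$.

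Since $\bm$ is a martingale, the error $\bm-\bm^\rf$ has drift $-\bK\bH(\bm-\bm^\rf)$. Its root mean square can therefore decay no faster than exponentially, at rate $\sup\|\bK\bH\|_\op$. Unlike a Lipschitz bound on an iterative estimator, a bound on $\|\bK\|_\op$ can be imposed by truncating a spectrum.

\subsection{Linear regression with structured designs}

Consider data $\bD=(\bX,\bY)$ with $\bX\in\R^{n\times p}$ and
\begin{align}\label{eq:model}
\bY=\bX\bth+\boldsymbol{\eps},\qquad \bth\sim\pi^{\otimes p},\qquad \boldsymbol{\eps}\sim\mathsf{N}(0,\sigma^2\bI_n),
\end{align}
where $\bX,\bth,\boldsymbol{\eps}$ are independent. Put $\bA=\bX^\sT\bX/\sigma^2$, fix $\kappa\ge\|\bA\|_\op$, and define
\begin{align}\label{eq:path}
\bH=(\kappa\bI-\bA)^{1/2},\qquad \bA_t=(1-t)\bA+t\kappa\bI,\qquad \bb(t)=\sigma^{-2}\bX^\sT\bY+\bH\by(t).
\end{align}
The law of $\bth$ given $\cF(t)$ is proportional to $\exp\{\<\bb(t),\bth\>-\<\bth,\bA_t\bth\>/2\}\,\pi^{\otimes p}(\dd\bth)$. At $t=1$ the additional observations have completed the design to an orthogonal one, and this law is a product measure.

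Our leading example is an \emph{incoherent tight frame}, by which we mean a sequence of matrices with
\begin{align}\label{eq:frame}
\bX\bX^\sT=\bI_n,\qquad \max_{i,j}\big|(\bX^\sT\bX)_{ij}-\delta\,\mathbf{1}_{i=j}\big|\to0
\end{align}
for some $\delta\in(0,1]$. Then $n/p\to\delta$. Examples include the rows of a normalized Walsh--Hadamard matrix indexed by a set of density $\delta$ and vanishing bias. Another is the concatenation of the identity and a normalized Walsh--Hadamard matrix, divided by $\sqrt2$. The latter has null vectors with $O(\sqrt p)$ nonzero entries, so it is far from a restricted isometry at linear sparsity.

\subsection{Contributions}

\paragraph{A sampling guarantee from the final error of a filter.}
Theorem~\ref{thm:gen} applies to any Bayesian model with bounded normalized second moment. Suppose that $\bH$ and the gain are bounded in operator norm, and that the gain is Lipschitz in Frobenius norm. Then the final error of the filter bounds the error of the simulated diffusion, up to a discretization term and a dimension-free constant. In model \eqref{eq:model} this final error is the mean square of an explicit random vector. It therefore certifies the sampler on any given design (Corollary~\ref{cor:cert}).

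\paragraph{Posterior sampling for deterministic designs.}
Theorem~\ref{thm:main} is our main result. It concerns designs of bounded norm for which every power of $\bA$ is entrywise close to a multiple of the identity, with no rate required. The prior may be compactly supported or a finite Gaussian mixture, such as a spike and slab. If it is not symmetric, the columns must have random signs. We assume that state evolution has only strictly stable fixed points along the segment $\bA_t$. Then for each $\xi>0$ the sampler has root mean square $W_2$ error at most $(\xi+o(1))\sqrt p$, and it uses a number of multiplications by $\bX$ and $\bX^\sT$ that does not grow with $p$. For the Hadamard examples above, the cost is $O(p\log p)$.

\paragraph{The message passing threshold.}
For incoherent tight frames, and for designs with Marchenko--Pastur spectrum, stability holds for all $\delta>\delta_\alg$ (Corollary~\ref{cor:thr}). Here $\delta_\alg$ is the largest sampling ratio at which state evolution has a marginal fixed point. For Gaussian designs this is the range conjectured in \cite{MW23}, apart from a degenerate case described in Section~\ref{sec:thr}. Our observation process and drift differ from theirs.

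\begin{remark}[Scope]
As in \cite{MW23}, the model is well specified and accuracy is measured in normalized Wasserstein distance. We prove no total variation bound. Theorem~\ref{thm:main} gives no rate in $p$, and it says nothing when the stability condition fails.
\end{remark}

\subsection{Notations}

Vectors and matrices are in boldface, and scalar functions act on vectors entrywise. For a random vector $\bv$ we write $\nn{\bv}=(\E\|\bv\|_2^2/p)^{1/2}$. The quadratic Wasserstein distance is $W_2$. For a measure $\nu$ on $\R$ we write $\nu(f)=\int f(\lambda)\,\nu(\dd\lambda)$. Constants $C$ may change from line to line. They never depend on $p$ or on the step size $\Delta$.

\section{Further related work}

Algorithmic stochastic localization was introduced for the Sherrington--Kirkpatrick model in \cite{EMS22}. Stability of the drift is usually obtained from local convexity of the Thouless--Anderson--Palmer (TAP) free energy; see \cite{Cel24}, and \cite{CFLM23} for regression. Cui, Yu and Liu \cite{CYL24} reach the AMP threshold for Gaussian designs, with an $o(p)$ bound on a Kullback--Leibler divergence. Such a bound does not imply closeness in normalized $W_2$ \cite[Section 2]{MW23}.

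Total variation guarantees are now known throughout the high-temperature phase of the Sherrington--Kirkpatrick model \cite{LSS26,DHMR26} and for $\mathbb{Z}_2$ synchronization above its threshold \cite{Li26}. These results concern Gaussian disorder. For sparse priors, total variation samplers with sample size governed by the sparsity are given in \cite{KSTZ26,LXC26} for random sensing matrices. The method of \cite{MW24} applies to fixed designs when an auxiliary variable is log-concave. We know of no earlier sampler that provably reaches the message passing threshold on a deterministic design.

Several of our ingredients have precedents. Adding a Gaussian observation that cancels a quadratic interaction is the device of \cite{BB19,CE22,MW24}. Driving the mean by an inverse TAP Hessian is the potential Hessian dynamics of Davies, Lee, Sandhu and Shi \cite{DLSS26}, which is the closest algorithm to ours. They compare this matrix with the true covariance by cavity estimates and then propagate errors forward in time. We make no such comparison and argue backward from the final time. The logic of our backward step is that of a posteriori bounds for backward stochastic differential equations \cite{BS13,HL20}.

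We initialize with vector AMP (VAMP), also called orthogonal AMP \cite{MP17,RSF19}, whose fixed points solve the TAP equations of \cite{OW01}. The nested covariance of its Bayes iterates appears in \cite{Tak22}. Universality of state evolution for structured matrices was established in \cite{DLS23,DSL24,WZF24}; see also \cite{GJKP26}. Our design assumption is that of Dudeja, Sen and Lu \cite{DSL24}, with their entrywise rate $p^{-1/2+\eps}$ relaxed to $o(1)$. We prove the version that we need by a graph expansion of the kind used in \cite{WZF24}. Finally, the proof of Lemma~\ref{lem:coer} is modeled on variational bounds for the spectra of free operators \cite{Leh99}.

\section{General sampling scheme}

Fix an integer $L$ and put $\Delta=1/L$. Write $\by_\ell,\bm_\ell,\cF_\ell$ for $\by(\ell\Delta),\bm(\ell\Delta),\cF(\ell\Delta)$. The scheme is specified by a square-integrable initial estimate $\bm^\init$ and by gains $\bK_\ell(\by,\bm)$, all of which may depend on $\bD$.

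\begin{algorithm}[ht]
\caption{Diffusion with bounded gain}\label{alg:gen}
\begin{algorithmic}[1]
\State $\by^\rs_0\gets\boldsymbol0$ and $\bm^\rs_0\gets\bm^\init$;
\For{$\ell=0,\dots,L-1$}
\State Generate a fresh vector $\bw_\ell\sim\mathsf N(0,\Delta\bI)$;
\State $\by^\rs_{\ell+1}\gets\by^\rs_\ell+\Delta\bH\bm^\rs_\ell+\bw_\ell$;
\State $\bm^\rs_{\ell+1}\gets\bm^\rs_\ell+\bK_\ell(\by^\rs_\ell,\bm^\rs_\ell)\,\bw_\ell$;
\EndFor
\State \Return $\by^\rs_L$.
\end{algorithmic}
\end{algorithm}

The associated filter starts from $\bm^\rf_0=\bm^\init$. Its recursion and its final error are
\begin{align}\label{eq:filter}
\bm^\rf_{\ell+1}=\bm^\rf_\ell+\bK_\ell(\by_\ell,\bm^\rf_\ell)\big(\by_{\ell+1}-\by_\ell-\Delta\bH\bm^\rf_\ell\big),
\qquad \Err=\nn{\bm^\rf_L-\bm_L}.
\end{align}
We impose two conditions, with a constant $M\ge1$. Neither involves the posterior.
\begin{enumerate}
\item[$\mathsf{(A1)}$] (Boundedness) We have $\nn{\bth}\le M$, $\|\bH\|_\op\le M$, and $\|\bK_\ell(\by,\bm)\|_\op\le M$ for all $\ell,\by,\bm$.
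\item[$\mathsf{(A2)}$] (Regularity) For all arguments,
$\|\bK_\ell(\by,\bm)-\bK_\ell(\by',\bm')\|_F\le M(\|\by-\by'\|_2+\|\bm-\bm'\|_2)$.
\end{enumerate}

\begin{theorem}\label{thm:gen}
Assume $\mathsf{(A1)}$, $\mathsf{(A2)}$ and $L\ge2M^2$. There is a constant $C$, depending only on $M$, such that
\[
\max_{\ell\le L}\nn{\bm^\rf_\ell-\bm_\ell}\le C\,\Err .
\]
Moreover, the output of Algorithm~\ref{alg:gen} can be coupled with $\by_L$, conditionally on $\bD$, so that
\[
\nn{\by^\rs_L-\by_L}\le C\,(\Err+\Delta).
\]
\end{theorem}

To show that $\Err$ is small, it is enough to exhibit an approximate solution of \eqref{eq:filter}. Given square-integrable, $\cF_\ell$-measurable vectors $\hbm_\ell$, define
\begin{align}\label{eq:resid}
\br_\ell=\hbm_{\ell+1}-\hbm_\ell-\bK_\ell(\by_\ell,\hbm_\ell)\big(\by_{\ell+1}-\by_\ell-\Delta\bH\hbm_\ell\big).
\end{align}
We call $(\hbm_\ell)$ an \emph{$\eps$-solution} if, for all $\ell<L$,
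\[
\nn{\br_\ell}\le\eps\sqrt\Delta,\qquad \nn{\E[\br_\ell\mid\cF_\ell]}\le\eps\Delta,\qquad \nn{\hbm_L-\bm_L}\le\eps .
\]

\begin{proposition}\label{prop:approx}
Under the hypotheses of Theorem~\ref{thm:gen}, every $\eps$-solution yields the bound $\Err\le C(\eps+\Delta+\nn{\hbm_0-\bm^\init})$, where $C$ depends only on $M$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:gen}. The general theorem of \cite{MW23} assumes accuracy of the estimated mean at every time. Here accuracy is needed only at the last time, and it follows at the others.

\section{Main results: Linear model}

\subsection{General setting}

We work with \eqref{eq:model} and \eqref{eq:path}. For $z\in\R$ and $\gamma\ge0$, let
\[
\pi_{z,\gamma}(\dd\theta)\propto e^{z\theta-\gamma\theta^2/2}\,\pi(\dd\theta),
\]
and denote its mean and variance by $F(z;\gamma)$ and $V(z;\gamma)$. Given $\cF_L$, the coordinates $\theta_i$ are independent with laws $\pi_{b_i(1),\kappa}$. In particular $\bm_L=F(\bb(1);\kappa)$.

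\begin{assumption}[Prior]\label{ass:prior}
The law $\pi$ is not a point mass. Each central moment of $\pi_{z,\gamma}$ is bounded, uniformly over $z\in\R$ and over $\gamma$ in bounded subsets of $[0,\infty)$.
\end{assumption}

The moment condition holds for compactly supported priors. It also holds for finite mixtures of Gaussians and point masses (Appendix~\ref{app:prelim}).

We turn the output of Algorithm~\ref{alg:gen} into a sample by drawing, independently for $i\le p$,
\begin{align}\label{eq:round}
\theta^\alg_i\sim\pi_{b^\rs_i,\kappa},\qquad \bb^\rs=\bb(0)+\bH\by^\rs_L .
\end{align}
Let $\mu^\alg_{\bD}$ be the law of $\bth^\alg$ given $\bD$.

\begin{corollary}[A certificate for any design]\label{cor:cert}
Let $\pi$ satisfy Assumption~\ref{ass:prior}, and let $\bX$ be any design with $\|\bA\|_\op\le\kappa$. Under the hypotheses of Theorem~\ref{thm:gen}, if $\Err=\nn{\bm^\rf_L-F(\bb(1);\kappa)}\le1$, then
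\[
\frac1p\,\E\,W_2(\mu_{\bD},\mu^\alg_{\bD})^2\le C(\pi,\kappa,M)\,(\Err+\Delta)^{2/3}.
\]
\end{corollary}

For fixed $\bX$, one simulation of $(\bth,\boldsymbol\eps,\bG)$ and one run of the filter give an unbiased estimate of $\Err^2$. We will show that $\Err$ can be made small for the following designs.

\begin{assumption}[Design]\label{ass:design}
We have $\bX=\bX^\circ\diag(\bs)$, where $\bX^\circ$ is deterministic and $\bs$ is uniform on $\{\pm1\}^p$. If $\pi$ is symmetric about $0$, we also allow $\bX=\bX^\circ$. The bound $\|\bA\|_\op\le\kappa$ holds with $\kappa$ independent of $p$. There is a probability measure $\nu$ on $[0,\kappa]$, not concentrated at $0$, such that for every $k\ge1$
\begin{align}\label{eq:incoh}
\lim_{p\to\infty}\ \max_{i,j\le p}\big|(\bA^k)_{ij}-\nu(\lambda^k)\,\mathbf 1_{i=j}\big|=0 .
\end{align}
\end{assumption}

For a frame \eqref{eq:frame}, $\bA$ is a multiple of a projection, so \eqref{eq:incoh} holds for all $k$. Gaussian designs and rotationally invariant designs with a bounded, convergent spectrum satisfy \eqref{eq:incoh} almost surely \cite[Section 2]{DSL24}. For these, our results hold conditionally on $\bX^\circ$.

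\subsection{Mean estimation and the gain}

Let $\mmse(\gamma)=\E\,V(\gamma\Theta+\sqrt\gamma\,G;\gamma)$, where $(\Theta,G)\sim\pi\otimes\mathsf N(0,1)$. Put $\lambda_t=(1-t)\lambda+t\kappa$ and
\begin{align}\label{eq:SE}
\eta(\gamma)=\frac1{\mmse(\gamma)}-\gamma,\qquad
T_t(\gamma)=\Big[\nu\Big(\frac1{\lambda_t+\eta(\gamma)}\Big)\Big]^{-1}-\eta(\gamma).
\end{align}
VAMP at time $t$ starts from $\bz^0=\boldsymbol0$ and $\gamma^0=0$. With $\eta^k=\eta(\gamma^k)$ and $\gamma^{k+1}=T_t(\gamma^k)$, it iterates
\begin{align}\label{eq:VAMP}
\begin{split}
\bu^k&=\frac1{\eta^k}\Big(\frac{F(\bz^k;\gamma^k)}{\mmse(\gamma^k)}-\bz^k\Big),\\
\bz^{k+1}&=(\gamma^{k+1}+\eta^k)(\bA_t+\eta^k\bI)^{-1}\big(\bb(t)+\eta^k\bu^k\big)-\eta^k\bu^k .
\end{split}
\end{align}

\begin{assumption}[Stability]\label{ass:stab}
For every $t\in[0,1]$, every fixed point $\gamma\in[0,\kappa]$ of $T_t$ satisfies $T_t'(\gamma)<1$.
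\end{assumption}

This is a scalar condition on $(\pi,\nu,\kappa)$. It implies that $T_t$ has a unique fixed point, which we denote by $\gamma_t$ (Lemma~\ref{lem:scalar}).

For $t=\ell\Delta$ and a polynomial $q$, we define the gain by
\begin{align}\label{eq:gain}
\begin{split}
\bJ&=\bA_t-\gamma_t\bI,\qquad \bS=\diag\big(V(\bb(0)+\bH\by-\bJ\bm;\gamma_t)^{1/2}\big),\\
\bGa&=\bS\,q(\bI+\bS\bJ\bS)\,\bS,\qquad \bK_\ell(\by,\bm)=\bGa\bH .
\end{split}
\end{align}
With $1/x$ in place of $q(x)$, the matrix $\bGa$ would be $(\bS^{-2}+\bJ)^{-1}$, the TAP approximation to the posterior covariance. We do not know that this inverse is bounded for our designs, so we truncate it.

Let $\overline V$ be the supremum of $V$ on $\R\times[0,\kappa]$. The spectrum of $\bI+\bS\bJ\bS$ lies in $\cI=[1-\kappa\overline V,1+\kappa\overline V]$. Let $c=c(\pi,\nu,\kappa)>0$ be the constant of Lemma~\ref{lem:coer}. We choose $q$ so that, on $\cI$,
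\begin{align}\label{eq:q}
|q|\le c^{-1},\qquad |q'|\le c^{-2},\qquad |q(x)-1/x|\le\Delta\ \text{ whenever }x\ge c .
\end{align}
A Bernstein polynomial of $1/\max(x,c)$ of large enough degree has these properties.

\subsection{Sampling algorithm and guarantees}

\begin{algorithm}[ht]
\caption{Posterior sampling for incoherent designs}\label{alg:lin}
\begin{algorithmic}[1]
\State Run $k$ iterations of \eqref{eq:VAMP} at $t=0$, and set $\bm^\init\gets F(\bz^k;\gamma^k)$;
\State Run Algorithm~\ref{alg:gen} for $L$ steps with the gains \eqref{eq:gain};
\State \Return $\bth^\alg$ drawn according to \eqref{eq:round}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:prior}, \ref{ass:design} and~\ref{ass:stab} hold. For every $\xi>0$ there are $k$, $L$ and $q$, depending only on $(\pi,\nu,\kappa,\xi)$, for which Algorithm~\ref{alg:lin} satisfies
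\[
\limsup_{p\to\infty}\Err\le\xi,\qquad
\limsup_{p\to\infty}\frac1p\,\E\,W_2(\mu_{\bD},\mu^\alg_{\bD})^2\le\xi^2 .
\]
The second bound is also achieved by an implementation that uses $O(1)$ multiplications by $\bX$ and $\bX^\sT$, and $O(p)$ scalar operations. Here evaluating $F$ or $V$, or drawing from a Gaussian or from $\pi_{z,\kappa}$, counts as one operation.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Letting $\xi\to0$ slowly with $p$ gives $W_2(\mu_{\bD},\mu^\alg_{\bD})=o_P(\sqrt p)$.

\begin{remark}
The proof uses no replica formula. That $\bm^\init$ is close to $\E[\bth\mid\bD]$ is a consequence of it, by the first bound of Theorem~\ref{thm:gen}.
\end{remark}

\subsection{The message passing threshold}\label{sec:thr}

In the following two cases, the fixed points of $T_0$ are the solutions of $\sd(\gamma)=\delta$.
\begin{itemize}
\item[(a)] The measure $\nu$ is the Marchenko--Pastur law arising from a design with i.i.d.\ $\mathsf N(0,1/p)$ entries and $n/p\to\delta$. Here $\sd(\gamma)=\gamma\big(\sigma^2+\mmse(\gamma)\big)$ for $\gamma>0$.
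\item[(b)] The design is a frame \eqref{eq:frame} and $\kappa=\sigma^{-2}$. Here $\sd(\gamma)=\gamma\big(\sigma^2+(1-\sigma^2\gamma)\mmse(\gamma)\big)$ for $0<\gamma\le\kappa$.
\end{itemize}
In each case define $\delta_\alg=\sup\{\sd(\gamma):\sd'(\gamma)\le0\}$, with $\sup\emptyset=0$.

\begin{corollary}\label{cor:thr}
Suppose that Assumptions~\ref{ass:prior} and~\ref{ass:design} hold. In cases \textup{(a)} and \textup{(b)}, if $\delta>\delta_\alg$, then Assumption~\ref{ass:stab} holds, and so do the conclusions of Theorem~\ref{thm:main}.
\end{corollary}

The proof is in Appendix~\ref{app:thr}. If $\sd'>0$ everywhere, every $\delta>0$ is covered. Otherwise $\delta_\alg$ is the largest critical value of $\sd$. When it is a local maximum, the error of message passing jumps as $\delta$ crosses it. In case (a) it is then the threshold of \cite[Section 1.2]{MW23}, just below which even Bayes-optimal estimation is conjectured to be hard. In the degenerate case where it comes only from a horizontal inflection of $\sd$, our threshold can be larger than theirs.

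\appendix

\section{Technical preliminaries}\label{app:prelim}

Graphs may have loops and multiple edges. A graph is \emph{even} if all its degrees are even. Every cut of an even graph has even size, so a connected even graph has no bridge.

\begin{lemma}[\cite{MS12}]\label{lem:MS}
Attach a $p\times p$ matrix $\bM^e$ to each edge $e=(u,v)$ of a connected graph without bridges. Summing over all labelings $i$ of the vertices by $\{1,\dots,p\}$,
\[
\Big|\sum_i\prod_{e=(u,v)}M^e_{i_ui_v}\Big|\le p\prod_e\|\bM^e\|_\op .
\]
\end{lemma}

\begin{lemma}[\cite{Tut61,NW61}]\label{lem:trees}
A graph has two edge-disjoint spanning trees if and only if every partition of its vertices into $r$ parts is crossed by at least $2(r-1)$ edges.
\end{lemma}

\begin{lemma}\label{lem:scalar}
Let $\pi$ satisfy Assumption~\ref{ass:prior}, let $\nu$ be as in Assumption~\ref{ass:design}, and let $\gamma$ range over $[0,\kappa]$.
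\begin{enumerate}
\item[\textup{(a)}] The law $\pi$ is subgaussian. We have $\partial_zF=V$ and $\partial_\gamma F=-F\,\partial_zF-\frac12\partial_z^2F$. The functions $\partial_z^jF$, $j\ge1$, and $\partial_z\sqrt V$ are bounded.
\item[\textup{(b)}] $W_2(\pi_{z,\kappa},\pi_{z',\kappa})^2\le C(|z-z'|^{2/3}+|z-z'|^2)$.
\item[\textup{(c)}] We have $\eta\ge1/\Var(\pi)$. The function $T_t(\gamma)$ is $C^1$, is nondecreasing in both arguments, and takes values in $(0,\kappa]$. At a fixed point $\gamma$, put
\[
E=\mmse(\gamma),\qquad v=\E\,V(\gamma\Theta+\sqrt\gamma\,G;\gamma)^2,\qquad \tau=\nu\big((\lambda_t+\eta)^{-2}\big).
\]
Then $E=(\gamma+\eta)^{-1}=\nu((\lambda_t+\eta)^{-1})$, and
\begin{align}\label{eq:Tprime}
T_t'(\gamma)=\Big(\frac\tau{E^2}-1\Big)\eta'(\gamma),\qquad
1-T_t'(\gamma)=\frac{\tau v}{E^2}\Big(\frac1v+\frac1\tau-\frac1{E^2}\Big).
\end{align}
\item[\textup{(d)}] Under Assumption~\ref{ass:stab}, $T_t$ has a unique fixed point $\gamma_t$. The iterates of $T_t$ from $0$ increase to it, and $t\mapsto\gamma_t$ is nondecreasing and Lipschitz.
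\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\phi=\log\int e^{z\theta-\gamma\theta^2/2}\pi(\dd\theta)$ satisfies $\partial_z\phi=F$ and $\partial_\gamma\phi=-\frac12(\partial_z^2\phi+(\partial_z\phi)^2)$. Its $z$-derivatives of order at least two are cumulants, hence bounded. At $\gamma=0$ this gives subgaussianity. By Cauchy--Schwarz, $(\partial_zV)^2$ is at most $V$ times the fourth central moment.

(b) The two laws are stochastically ordered. Under the monotone coupling, the difference $R$ of the two variables satisfies $\E|R|=|F(z;\kappa)-F(z';\kappa)|\le C|z-z'|$ and $\E R^4\le C(1+|z-z'|)^4$. Now use $\E R^2\le(\E|R|)^{2/3}(\E R^4)^{1/3}$.

(c) We have $\mmse'=-v$ \cite{GWSV11}, so $\eta'=v/E^2-1\ge0$, while $\eta(0)=1/\Var(\pi)$. The derivative of $[\nu((\lambda_t+\eta)^{-1})]^{-1}-\eta$ in $\eta$ equals $\tau/\nu((\lambda_t+\eta)^{-1})^2-1\ge0$. Also $\lambda_t\in[0,\kappa]$ is nondecreasing in $t$ and is not $\nu$-a.e.\ zero. The claims follow.

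(d) The function $T_t(\gamma)-\gamma$ has negative derivative at each of its zeros, so it has exactly one zero. Monotonicity of $T$ gives the convergence of the iterates and the monotonicity of $\gamma_t$. Uniqueness and compactness give continuity of $\gamma_t$, and hence $\inf_t(1-T'_t(\gamma_t))>0$. The Lipschitz bound follows from the mean value theorem.
\end{proof}

We finally check Assumption~\ref{ass:prior} for a finite mixture of Gaussians, possibly degenerate. Then $\pi_{z,\gamma}$ is a mixture of laws $\mathsf N(Q_j'(z),Q_j'')$ with weights $w_j\propto e^{Q_j(z)}$. The $Q_j$ are polynomials of degree at most two, whose coefficients are bounded for bounded $\gamma$. For $Q=Q_i-Q_j$ we have $w_iw_j\le e^{-|Q|}$ and $(Q')^2\le C(1+|Q|)$. Thus $w_iw_j|Q_i'-Q_j'|^k$ is bounded for each $k$, and so are the central moments.

\section{Proofs for the general sampling scheme}\label{app:gen}

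Let $(\hbm_\ell)$ be an $\eps$-solution. Write $\be_\ell=\bm_\ell-\hbm_\ell$ and $\hat\bK_\ell=\bK_\ell(\by_\ell,\hbm_\ell)$. Let $\bK^\rs_\ell$ and $\bK^\rf_\ell$ be the gains used by the sampler and the filter. Constants depend only on $M$ until the last paragraph.

\subsection{The backward estimate}

We have $\E[\bm_{\ell+1}\mid\cF_\ell]=\bm_\ell$ and $\E[\by_{\ell+1}-\by_\ell\mid\cF_\ell]=\Delta\bH\bm_\ell$. Hence \eqref{eq:resid} gives
\[
\E[\be_{\ell+1}\mid\cF_\ell]=(\bI-\Delta\hat\bK_\ell\bH)\be_\ell-\E[\br_\ell\mid\cF_\ell].
\]
By Jensen's inequality, $(1-\Delta M^2)\nn{\be_\ell}\le\nn{\be_{\ell+1}}+\eps\Delta$. Since $\Delta M^2\le1/2$, iterating down from $\ell=L$ yields
\begin{align}\label{eq:back}
\max_{\ell\le L}\nn{\be_\ell}\le2e^{2M^2}\eps .
\end{align}

\subsection{The forward estimates}

Drive Algorithm~\ref{alg:gen} by $\bw_\ell=\bB((\ell+1)\Delta)-\bB(\ell\Delta)$, with $\bB$ as in \eqref{eq:innov}. Given $\bD$, these vectors have the required law. We have
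\[
\by_{\ell+1}-\by_\ell-\Delta\bH\hbm_\ell=\bw_\ell+\bh_\ell,\qquad \bh_\ell=\Delta\bH\be_\ell+\ba_\ell,\qquad
\ba_\ell=\bH\int_{\ell\Delta}^{(\ell+1)\Delta}(\bm(s)-\bm_\ell)\,\dd s .
\]
The $\ba_\ell$ are martingale differences with $\nn{\ba_\ell}\le M\Delta\nn{\bm_{\ell+1}-\bm_\ell}$, so $\sum_\ell\nn{\ba_\ell}^2\le M^4\Delta^2$. Split $\br_\ell$ into its conditional mean and a martingale difference. Using \eqref{eq:back}, for any adapted matrices $\bM_j$ of operator norm at most $2M$ we obtain
\begin{align}\label{eq:sums}
\max_{\ell\le L}\ \nn{\textstyle\sum_{j<\ell}\bM_j\bh_j}+\max_{\ell\le L}\ \nn{\textstyle\sum_{j<\ell}\br_j}\le C(\eps+\Delta).
\end{align}

From step $\ell$ to step $\ell+1$, the three differences of interest have the following increments:
\begin{align*}
\by-\by^\rs:&\quad \Delta\bH(\hbm_\ell-\bm^\rs_\ell)+\bh_\ell,\\
\hbm-\bm^\rs:&\quad (\hat\bK_\ell-\bK^\rs_\ell)\bw_\ell+\hat\bK_\ell\bh_\ell+\br_\ell,\\
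\hbm-\bm^\rf:&\quad (\hat\bK_\ell-\bK^\rf_\ell)(\bw_\ell+\bh_\ell)-\Delta\bK^\rf_\ell\bH(\hbm_\ell-\bm^\rf_\ell)+\br_\ell .
\end{align*}
Let $\alpha_\ell$ be the sum of the $\nn{\cdot}$-norms of these three differences at step $\ell$. The vectors $(\hat\bK_\ell-\bK^\rs_\ell)\bw_\ell$ are martingale differences, and $\mathsf{(A2)}$ gives
\[
\nn{(\hat\bK_\ell-\bK^\rs_\ell)\bw_\ell}^2=\frac\Delta p\,\E\|\hat\bK_\ell-\bK^\rs_\ell\|_F^2\le M^2\Delta\,\alpha_\ell^2 .
\]
The same holds with $\bK^\rf_\ell$. Summing the increments and using \eqref{eq:sums}, we get
$\alpha_\ell^2\le C(\alpha_0+\eps+\Delta)^2+C\Delta\sum_{j<\ell}\alpha_j^2$.
By Gronwall's inequality,
\begin{align}\label{eq:forw}
\max_{\ell\le L}\alpha_\ell\le C\big(\eps+\Delta+\nn{\hbm_0-\bm^\init}\big).
\end{align}

\subsection{Proofs of Theorem~\ref{thm:gen}, Proposition~\ref{prop:approx} and Corollary~\ref{cor:cert}}

The filter is itself an $\eps$-solution with $\eps=\Err$, because its residuals vanish. For this choice, \eqref{eq:back} and \eqref{eq:forw} give Theorem~\ref{thm:gen}. For a general $\eps$-solution, $\Err\le\alpha_L+\eps$, which gives Proposition~\ref{prop:approx}.

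In the linear model, the coupling of Theorem~\ref{thm:gen} gives $\nn{\bb^\rs-\bb(1)}\le C(\Err+\Delta)$. Drawing from $\bigotimes_i\pi_{b_i(1),\kappa}$ produces an exact sample from $\mu_{\bD}$. Couple this draw with \eqref{eq:round} coordinate by coordinate. Lemma~\ref{lem:scalar}(b) and Jensen's inequality then give Corollary~\ref{cor:cert}. \qed

\section{Proofs for Algorithm~\ref{alg:lin}}\label{app:main}

\subsection{Proof outline and first reductions}\label{app:outline}

We will show that the VAMP estimates at the times $\ell\Delta$ form an $O(\Delta^{1/4})$-solution. This statement concerns explicit functions of $\bth$ and the noise, so it can be checked in the state evolution limit. The main point is that the truncation in \eqref{eq:q} has no effect on the increments of these estimates (Lemma~\ref{lem:coer}). Constants in this appendix depend only on $(\pi,\nu,\kappa)$.

The gains \eqref{eq:gain} satisfy $\mathsf{(A1)}$ and $\mathsf{(A2)}$ with $M$ independent of $\Delta$. Indeed, all their factors are bounded in operator norm. The map $(\by,\bm)\mapsto\bS$ is Lipschitz into the Frobenius norm by Lemma~\ref{lem:scalar}(a). Finally, $\|q(\bM)-q(\bM')\|_F\le c^{-2}\|\bM-\bM'\|_F$ for symmetric matrices with spectrum in $\cI$, as one sees by expanding both sides in the two eigenbases.

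We may assume that the signs $\bs$ are random. If $\pi$ is symmetric, then $F$ is odd and $V$ is even in $z$. The model, the filter and the sampler are then equivariant under changes of sign of the columns. So $\Err$ and $\E W_2^2$ are the same for $\bX^\circ$ as for $\bX^\circ\diag(\bs)$.

After enlarging the probability space, there are standard Gaussian vectors $\bg^0,\dots,\bg^{L+1}$, independent of each other and of $(\bth,\bs)$, such that
\[
\bb(0)=\bA\bth+\bA^{1/2}\bg^0,\qquad \by_{\ell+1}-\by_\ell=\Delta\bH\bth+\sqrt\Delta\,\bg^{\ell+1}\quad(\ell<L).
\]
The vector $\bg^{L+1}$ is a spare copy.

\subsection{State evolution}

We state the limit as a Hilbert space with an operator. A \emph{Gaussian space} is a closed subspace of $L^2$ consisting of centered, jointly Gaussian variables. Below, $f$ denotes an arbitrary continuous function on $[0,\kappa]$.

\begin{proposition}\label{prop:SE}
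Let Assumptions~\ref{ass:prior} and~\ref{ass:design} hold with random signs, and fix $L$. There is a probability space carrying a variable $\Theta\sim\pi$, a Gaussian space $\cZ$ independent of $\Theta$, and elements $g^0,\dots,g^{L+1}\in\cZ$. On $\cH=L^2$ there is a self-adjoint operator $A$ with spectrum in $[0,\kappa]$. There is also a relation $\bv\leadsto\xi$ between sequences of random vectors, indexed by $p$, and elements of $\cH$. They have the following properties.
\begin{enumerate}
\item[\textup{(S1)}] If $\xi\perp\cZ$, then $f(A)\xi-\nu(f)\xi\in\cZ$.
\item[\textup{(S2)}] We have $f(A)g^i\in\cZ$ and $\<f(A)g^i,g^j\>=\nu(f)\mathbf 1_{i=j}$.
\item[\textup{(S3)}] We have $\bth\leadsto\Theta$ and $\bg^j\leadsto g^j$. If $\bv_j\leadsto\xi_j$, then $\E\<\bv_1,\bv_2\>/p\to\<\xi_1,\xi_2\>$ and $f(\bA)\bv_1\leadsto f(A)\xi_1$. Also $\varphi(\bv_1,\dots,\bv_k)\leadsto\varphi(\xi_1,\dots,\xi_k)$ for every continuous $\varphi$ of at most linear growth.
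\item[\textup{(S4)}] If $\bv^k\leadsto\xi^k$ for each $k$ and $\xi^k\to\xi$, then $\bv^{k(p)}\leadsto\xi$ whenever $k(p)\to\infty$ slowly enough.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:SE}. We denote objects in $\cH$ by the same letters as their vector counterparts, without boldface. Thus $H=(\kappa-A)^{1/2}$, and at a grid time $t=\ell\Delta$,
\[
b(t)=A_t\Theta+G_t,\qquad G_t=A^{1/2}g^0+\sqrt\Delta\,H(g^1+\dots+g^\ell).
\]
By (S2), $f(A)G_t\in\cZ$, and $\<f(A)G_t,G_{\tilde t}\>=\nu(f\lambda_t)$ for $t\le\tilde t$.

\subsection{The fixed points of VAMP}

We compare two grid times $t\le\tilde t$, which may coincide. A tilde marks objects at time $\tilde t$.

\begin{lemma}\label{lem:fp}
The iterates \eqref{eq:VAMP} at time $t$, computed in $\cH$, converge to $z=\gamma\Theta+W$, where $\gamma=\gamma_t$ and $W\in\cZ$. Put
\begin{gather*}
E=\mmse(\gamma),\qquad \eta=\eta(\gamma),\qquad J=A_t-\gamma,\\
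m=F(z;\gamma),\qquad x=\Theta-m,\qquad e=(x/E+W)/\eta .
\end{gather*}
Then the following hold.
\begin{enumerate}
\item[\textup{(a)}] $\|W\|^2=\<W,\tilde W\>=\gamma$, and $\E[\Theta\mid z,\tilde z]=\tilde m$.
\item[\textup{(b)}] $e\perp\cZ$, and $\Theta-e$ is a function of $z$. Also $x=(A_t+\eta)^{-1}(\eta e-G_t)$ and $z=b(t)-Jm$.
\item[\textup{(c)}] $\<f(A)e,\tilde x\>=\<f(A)x,\tilde x\>=\nu\big(f/(\lambda_{\tilde t}+\tilde\eta)\big)$.
\item[\textup{(d)}] If $\xi\perp\cZ$ and $\xi\perp x$, then $f(A)\xi\perp x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $(\gamma,W)$ a \emph{state} if $W\in\cZ$ and $\|W\|^2=\gamma\in[0,\kappa]$. Call two states \emph{nested} if $\gamma\le\tilde\gamma$ and $\<W,\tilde W\>=\gamma$. We first show that one iteration, at times $t$ and $\tilde t$ respectively, maps nested states to nested states.

\emph{The denoising step.} For a state, let $z=\gamma\Theta+W$, so that $m=F(z;\gamma)=\E[\Theta\mid z]$. Let $u$ be given by \eqref{eq:VAMP} and put $e=\Theta-u$. Then
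\begin{align}\label{eq:e}
\eta e=(\Theta-m)/E+W .
\end{align}
Since $\<\Theta-m,W\>=\<\Theta-m,z-\gamma\Theta\>=-\gamma E$, we get $e\perp W$. As $e$ is a function of $(\Theta,W)$, it follows that $e\perp\cZ$.

For nested states with $\tilde\gamma>0$, the variable $z-(\gamma/\tilde\gamma)\tilde z$ is independent of $(\Theta,\tilde z)$. Hence $\E[\Theta\mid z,\tilde z]=\tilde m$, which also holds trivially if $\tilde\gamma=0$. Therefore
\[
\tilde\eta\,\<e,\tilde e\>=\<\Theta-u,\Theta-\tilde m\>/\tilde E=1 .
\]

\emph{The linear step.} Let $\gamma'=T_t(\gamma)$ and $x'=(A_t+\eta)^{-1}(\eta e-G_t)$. The next iterate is $\gamma'\Theta+W'$, where
\begin{align}\label{eq:Wp}
W'=\eta e-(\gamma'+\eta)x' .
\end{align}
By (S1), (S2) and \eqref{eq:SE}, the component of $x'$ orthogonal to $\cZ$ is $\eta e/(\gamma'+\eta)$. So $W'\in\cZ$. The same properties give
\[
\<f(A)e,\tilde x'\>=\nu\Big(\frac f{\lambda_{\tilde t}+\tilde\eta}\Big),\qquad
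\<f(A)G_t,\tilde x'\>=-\nu\Big(\frac{f\lambda_t}{\lambda_{\tilde t}+\tilde\eta}\Big).
\]
Combining these,
\begin{align}\label{eq:xx}
\<f(A)x',\tilde x'\>=\<f(A)e,\tilde x'\>=\nu\big(f/(\lambda_{\tilde t}+\tilde\eta)\big).
\end{align}
For $f=1$ this equals $1/(\tilde\gamma'+\tilde\eta)$. Since $W'\perp\tilde e$, we conclude that
$\<W',\tilde W'\>=-(\tilde\gamma'+\tilde\eta)\<W',\tilde x'\>=\gamma'$.
Taking two equal states and equal times gives $\|W'\|^2=\gamma'$. Also $\gamma'\le\tilde\gamma'$ by monotonicity of $T$. So the new states are nested.

\emph{The limit.} The state $(0,0)$ is nested with every state. By induction, iterate $k$ at time $t$ and iterate $\tilde k\ge k$ at time $\tilde t$ are nested. For $t=\tilde t$ this gives $\|W^{\tilde k}-W^k\|^2=\gamma^{\tilde k}-\gamma^k$. By Lemma~\ref{lem:scalar}(d) the iterates converge, and (a) follows.

By continuity the limit is a fixed point. Comparing \eqref{eq:e} with \eqref{eq:Wp} and using $\gamma+\eta=1/E$, we get $x'=\Theta-m=x$. Then $(A_t+\eta)x=x/E+W-G_t$, that is, $Jx=W-G_t$. This rearranges to $z=b(t)-Jm$, proving (b). Part (c) is \eqref{eq:xx}. In (d) we have $\xi\perp e$, and so $\<f(A)\xi,x\>=\eta\,\nu(f/(\lambda_t+\eta))\<\xi,e\>=0$ by (b), (S1) and (S2).
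\end{proof}

\subsection{The truncation is inactive}

Let $V=V(z;\gamma)$, let $S$ be multiplication by $\sqrt V$, and put
\[
N=I+SJS,\qquad \omega=\tilde z-z-(\tilde\gamma-\gamma)m=(\tilde\gamma-\gamma)x+(\tilde W-W).
\]
The spectrum of $N$ lies in $\cI$. We need a positive lower bound only on a subspace.

\begin{lemma}\label{lem:coer}
There is $c=c(\pi,\nu,\kappa)>0$ with the following property. For all grid times $t\le\tilde t$, there is a closed subspace $\cH_0\ni\omega$, invariant under $A$ and $S$, such that $\<h,Nh\>\ge c\|h\|^2$ for all $h\in\cH_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the subspace.} We construct a Gaussian space $\cD\subset\cZ$, orthogonal to $W$ and $\tilde W$, such that $L^2(\cG)$ is $A$-invariant for $\cG=\sigma(z,\cD)$.

Let $\cE$ be the set of $\xi$ such that $f(A)\xi\perp x,\tilde x$ for all $f$. It is closed and $A$-invariant. Since $W=\eta e-x/E$ with $e\perp\cZ$, and likewise at time $\tilde t$, every element of $\cE\cap\cZ$ is orthogonal to $W$ and $\tilde W$. Put
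\[
\chi=z-\gamma(\Theta-e)=W+\gamma e=(e-x)/E .
\]
By Lemma~\ref{lem:fp}(b) and (c), $\chi$ is a function of $z$ and belongs to $\cE$. The component of $f(A)\chi$ orthogonal to $\cZ$ is a multiple of $e$. As $\gamma>0$, it follows that $f(A)\chi\in\R\chi+\cZ$.

Start from $\cD_0=\{0\}$. Given $\cD_j$, set $\cG_j=\sigma(z,\cD_j)$. Let $\cK_j$ be the smallest closed $A$-invariant subspace containing $\chi$ and $L^2(\cG_j)\cap\cZ^\perp$, and put $\cD_{j+1}=\cK_j\cap\cZ$. These sequences increase.

Suppose that $\cD_j\perp W,\tilde W$. Then $\cD_j$ is independent of $(\Theta,z,\tilde z)$, so $L^2(\cG_j)\perp x,\tilde x$. Lemma~\ref{lem:fp}(d), at both times, gives $\cK_j\subset\cE$. Hence $\cD_{j+1}\perp W,\tilde W$, and this holds for all $j$ by induction. Next,
\[
L^2(\cG_j)\subset\cK_j\subset L^2(\cG_{j+1}).
\]
For the first inclusion, the projection on $\cZ$ of an element of $L^2(\cG_j)$ lies in $\cD_j+\R W$. Subtracting a suitable element of $\cD_j+\R\chi$ therefore leaves an element of $L^2(\cG_j)\cap\cZ^\perp$. For the second, $f(A)\xi\in\R\xi+\cD_{j+1}$ when $\xi=\chi$ or $\xi\in L^2(\cG_j)\cap\cZ^\perp$. So the closure $\cD$ of $\bigcup_j\cD_j$ has the required properties.

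Set $\cH_0=L^2(\cG)^\perp$. It is invariant under $A$ and $S$, and it contains $x$. Let $\cN$ be the orthogonal complement of $\cD+\R W$ in $\cZ$. It is independent of $(\Theta,W,\cD)$, so $\cN\subset\cH_0$ and $\cN\perp x$. Since $\tilde W-W\in\cN$, we have $\omega\in\cH_0$.

\emph{Step 2: two applications of Bessel's inequality.} Take $h\in\cH_0$ and decompose $\xi=Sh$ orthogonally as
\[
\xi=ax+\zeta+\xi',\qquad \zeta\in\cN,\qquad \xi'\in\cH_0,\quad \xi'\perp x,\ \cN .
\]
Since $W=(z-\gamma m)-\gamma x$, we have $\xi'\perp W$, and hence $\xi'\perp\cZ$.

For small $s\ge0$ put $V_s=V/(1-sV)$ and $E_s=\E V_s$. Define $\eta_s>0$ by $\nu((\lambda_t+\eta_s)^{-1})=E_s$. At $s=0$ these equal $V$, $E$ and $\eta$.

The elements $V_s^{1/2}\zeta$ and $V_s^{1/2}x$ are orthogonal, with squared norms $E_s\|\zeta\|^2$ and $\E[VV_s]$. Their inner products with $(1-sV)^{1/2}h$ are $\|\zeta\|^2$ and $aE$. Therefore
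\[
\|h\|^2-s\|\xi\|^2\ \ge\ \frac{\|\zeta\|^2}{E_s}+\frac{a^2E^2}{\E[VV_s]} .
\]

Let $Q=A_t+\eta_s$. The elements $Q^{-1/2}\xi'$ and $Q^{-1/2}x$ are orthogonal by Lemma~\ref{lem:fp}(d). By (S1) and Lemma~\ref{lem:fp}(c), their squared norms are $E_s\|\xi'\|^2$ and $\tau_s=\nu\big((\lambda_t+\eta)^{-1}(\lambda_t+\eta_s)^{-1}\big)$. Their inner products with $Q^{1/2}\xi$ are $\|\xi'\|^2$ and $aE$. Therefore
\[
\<\xi,(A_t+\eta_s)\xi\>\ \ge\ \frac{\|\xi'\|^2}{E_s}+\frac{a^2E^2}{\tau_s}.
\]

Add the two bounds, and use $\|\zeta\|^2+\|\xi'\|^2=\|\xi\|^2-a^2E$. This gives
\[
\<h,Nh\>=\|h\|^2+\<\xi,(A_t-\gamma)\xi\>\ \ge\ \alpha(s)\|\xi\|^2+\beta(s)\,a^2E^2,
\]
where
\[
\alpha(s)=\frac1{E_s}-\eta_s-\gamma+s,\qquad \beta(s)=\frac1{\E[VV_s]}+\frac1{\tau_s}-\frac1{EE_s}.
\]

\emph{Step 3: stability.} With $v$ and $\tau$ as in Lemma~\ref{lem:scalar}, we have $\beta(0)=1/v+1/\tau-1/E^2$. This is positive by \eqref{eq:Tprime} and Assumption~\ref{ass:stab}. At $s=0$ we have $\partial_sE_s=v$ and $\partial_s\eta_s=-v/\tau$. Hence $\alpha(0)=0$ and $\alpha'(0)=v\beta(0)>0$.

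The functions $\alpha'$ and $\beta$ are defined for every $t\in[0,1]$ and are jointly continuous in $(t,s)$. So one $s>0$ gives $\beta(s)\ge0$ and $\alpha(s)\ge c'>0$ for all $t$. Thus $\<h,Nh\>\ge c'\|\xi\|^2$. We also have $\<h,Nh\>\ge\|h\|^2-\kappa\|\xi\|^2$. Together these prove the claim with $c=c'/(c'+\kappa)$.
\end{proof}

\subsection{VAMP nearly solves the filter equation}

Let $\bz_\ell$ be the iterate of \eqref{eq:VAMP} at time $\ell\Delta$ after $k(p)$ steps, where $k(p)\to\infty$ slowly, and set $\hbm_\ell=F(\bz_\ell;\gamma_{\ell\Delta})$. These vectors are used only in the proof. They are $\cF_\ell$-measurable. By (S3) and (S4), they correspond under $\leadsto$ to $z$ and $m$ at time $\ell\Delta$.

\begin{lemma}\label{lem:step}
For each $\ell<L$, the residual \eqref{eq:resid} satisfies
\[
\limsup_{p\to\infty}\nn{\br_\ell}\le C\Delta,\qquad \limsup_{p\to\infty}\nn{\E[\br_\ell\mid\cF_\ell]}\le C\Delta^{5/4}.
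\]
\end{lemma}

\begin{proof}
Let $t=\ell\Delta$ and $\tilde t=t+\Delta$. The notation $O(\cdot)$ refers to the norm of $\cH$. Put $d=\tilde\gamma-\gamma\in[0,C\Delta]$ and $U=\tilde W-W$. Then $U\sim\mathsf N(0,d)$ is independent of $(\Theta,W)$, and $\tilde z-z=d\,\Theta+U$.

\emph{Expansion in $\cH$.} By Lemma~\ref{lem:scalar}(a), all derivatives of $F$ grow at most polynomially in $z$. Taylor's formula and the identity for $\partial_\gamma F$ give
\begin{align}\label{eq:taylor}
\tilde m-m=V\omega+\rho,\qquad \rho=\tfrac12\,\partial_z^2F(z;\gamma)\,(U^2-d)+O(\Delta^{3/2}).
\end{align}
Here $\omega=O(\Delta^{1/2})$ and $\rho=O(\Delta)$. Let
\[
\iota=y_{\ell+1}-y_\ell-\Delta Hm=\sqrt\Delta\,g^{\ell+1}+\Delta Hx .
\]
Subtract the equations $z=b(t)-Jm$ at the two times, using $\tilde J=J+\Delta H^2-d$. This gives $\omega=H\iota-\tilde J(\tilde m-m)$, and hence
\begin{align}\label{eq:lin}
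(I+JV)\,\omega=H\iota-J\rho+O(\Delta^{3/2}).
\end{align}

Apply the bounded operator $\Gamma=Sq(N)S$. The left side becomes $Sq(N)NS\omega$. Since $S\omega\in\cH_0$, Lemma~\ref{lem:coer} and \eqref{eq:q} show that it equals $V\omega+O(\Delta^{3/2})$. Thus
\[
V\omega=\Gamma H\iota-\Gamma J\rho+O(\Delta^{3/2}).
\]
Substituting this in \eqref{eq:taylor} and in \eqref{eq:lin}, and using $U=\omega+O(\Delta)$, we obtain
\begin{align}
\tilde m-m-\Gamma H\iota&=(I-\Gamma J)\rho+O(\Delta^{3/2}),\label{eq:r}\\
U&=\sqrt\Delta\,(I-J\Gamma)Hg^{\ell+1}+O(\Delta).\label{eq:U}
\end{align}

\emph{Return to vectors.} Evaluate $\bS$ and $\bGa$ at $(\by_\ell,\hbm_\ell)$. By Lemma~\ref{lem:fp}(b), $\bb(t)-\bJ\hbm_\ell\leadsto z$. Since $V$ is bounded and $q$ is a polynomial, (S3) shows that $\bv\leadsto\xi$ implies $\bS\bv\leadsto S\xi$ and $\bGa\bv\leadsto\Gamma\xi$. Define
\[
\brho=\hbm_{\ell+1}-\hbm_\ell-\bS^2(\bz_{\ell+1}-\bz_\ell-d\,\hbm_\ell),
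\]
so that $\brho\leadsto\rho$. By \eqref{eq:r},
\begin{align}\label{eq:rvec}
\limsup_{p\to\infty}\nn{\br_\ell-(\bI-\bGa\bJ)\brho}\le C\Delta^{3/2}.
\end{align}
This proves the first claim.

\emph{The conditional mean.} Repeat the step from $t$ to $\tilde t$ with $\bg^{L+1}$ in place of $\bg^{\ell+1}$, and mark the results by a prime. All the preceding statements hold for this copy. Given $\cF_\ell$ and $\bth$, the vectors $\brho$ and $\brho'$ are i.i.d. Hence
\[
\nn{\E[\brho\mid\cF_\ell]}^2\le\nn{\E[\brho\mid\cF_\ell,\bth]}^2=\frac1p\,\E\<\brho,\brho'\>\longrightarrow\<\rho,\rho'\>.
\]
The pair $(U,U')$ is Gaussian and independent of $z$, and $\E[(U^2-d)(U'^2-d)]=2\<U,U'\>^2$. So \eqref{eq:taylor} gives
\[
\<\rho,\rho'\>\le C\<U,U'\>^2+C\Delta^{5/2}.
\]

The matrix $\bM=(\bI-\bJ\bGa)\bH$ is $\cF_\ell$-measurable, so $\E\<\bM\bg^{\ell+1},\bM\bg^{L+1}\>=0$ for every $p$. By (S3), the leading terms of $U$ and $U'$ in \eqref{eq:U} are orthogonal. Therefore $|\<U,U'\>|\le C\Delta^{3/2}$, and $\<\rho,\rho'\>\le C\Delta^{5/2}$. Since $\bI-\bGa\bJ$ is bounded and $\cF_\ell$-measurable, \eqref{eq:rvec} gives the second claim.
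\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

At $t=1$ we have $\bA_1=\kappa\bI$, so \eqref{eq:VAMP} gives $\bz_L=\bb(1)$ and $\gamma_1=\kappa$. Hence $\hbm_L=\bm_L$ exactly. By Lemma~\ref{lem:step}, $(\hbm_\ell)$ is a $C\Delta^{1/4}$-solution for all large $p$.

By Lemma~\ref{lem:fp}, we can choose $k$, independent of $p$, with $\limsup_p\nn{\bm^\init-\hbm_0}\le\Delta$. For $L$ large, Proposition~\ref{prop:approx} and Corollary~\ref{cor:cert} give
\[
\limsup_{p\to\infty}\Err\le C\Delta^{1/4},\qquad
\limsup_{p\to\infty}\frac1p\,\E\,W_2(\mu_{\bD},\mu^\alg_{\bD})^2\le C\Delta^{1/6}.
\]
Choose $L$ so that these bounds are at most $\xi$ and $\xi^2/4$.

It remains to count operations. The only matrix functions that are not polynomials are $\bH$ and the $k$ resolvents in \eqref{eq:VAMP}. Replace each by a polynomial in $\bA$ whose error on $[0,\kappa]$ is at most $\eps'$, and keep $k,L,q$ fixed. Since $F$ is Lipschitz in $z$, the vector $\bm^\init$ changes by $O(\eps')$ in $\nn{\cdot}$. At a given state $(\by,\bm)$, the drift changes by at most $\eps'\|\bm\|_2$, and the gain by at most $C\eps'(\|\by\|_2+\sqrt p)$ in Frobenius norm.

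Run both versions with the same noise. The states are bounded in $\nn{\cdot}$, so the Gronwall argument leading to \eqref{eq:forw} shows that $\bb^\rs$ changes by $O(\eps')$ in $\nn{\cdot}$, uniformly in $p$. By Lemma~\ref{lem:scalar}(b), the bound $\xi^2$ holds for a small fixed $\eps'$. All degrees are then independent of $p$, which gives the stated cost. \qed

\subsection{Proof of Corollary~\ref{cor:thr}}\label{app:thr}

The map $T_1$ is constant. So let $\gamma$ be a fixed point of $T_t$ with $t<1$, and use the notation of Lemma~\ref{lem:scalar}(c).

\emph{Case \textup{(a)}.} The Marchenko--Pastur equation says that $g=\nu((\lambda+\eta)^{-1})$ satisfies $1/g-\eta=\delta/(\sigma^2+g)$ for all $\eta>0$. After an affine change of variable, $g=\nu((\lambda_t+\eta)^{-1})$ satisfies
\[
\frac1g-\eta=t\kappa+\frac\delta{\sigma_t^2+g},\qquad \sigma_t^2=\frac{\sigma^2}{1-t}.
\]
Evaluate this identity and its $\eta$-derivative at the fixed point, where $g=E$:
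\[
\gamma=t\kappa+\frac\delta{\sigma_t^2+E},\qquad \frac1{E^2}-\frac1\tau=\frac\delta{(\sigma_t^2+E)^2}.
\]
Since $\kappa\ge\nu(\lambda)=\delta/\sigma^2$, the first equation gives $\gamma\ge\delta/(\sigma^2+E)$. Thus $\sd(\gamma)\ge\delta>\delta_\alg$, and so $\sd'(\gamma)=\sigma^2+E-\gamma v>0$. It follows that
\[
\delta v\le\gamma v\,(\sigma^2+E)<(\sigma_t^2+E)^2 .
\]
By the second equation and \eqref{eq:Tprime}, $T_t'(\gamma)<1$.

\emph{Case \textup{(b)}.} Here $\lambda_t$ equals $\kappa$ with probability $\delta$ and equals $a=t\kappa$ otherwise, and $a\le\gamma\le\kappa$. We can write $\sd(\gamma)=\gamma(\kappa+\eta)/(\kappa(\gamma+\eta))$ with $\eta=\eta(\gamma)$. The two-valued variable $(\lambda_t+\eta)^{-1}$ has mean $E=(\gamma+\eta)^{-1}$. Solving for $\delta$ and computing the variance, we get
\[
\delta=\frac{(\gamma-a)(\kappa+\eta)}{(\kappa-a)(\gamma+\eta)}\le\sd(\gamma),\qquad
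\frac\tau{E^2}-1=\frac{(\gamma-a)(\kappa-\gamma)}{(a+\eta)(\kappa+\eta)}\le\frac{\gamma(\kappa-\gamma)}{\eta(\kappa+\eta)} .
\]
The first relation gives $\sd'(\gamma)>0$. On the other hand,
\[
(\gamma+\eta)\,\frac{\sd'(\gamma)}{\sd(\gamma)}=\frac\eta\gamma-\eta'(\gamma)\,\frac{\kappa-\gamma}{\kappa+\eta}.
\]
So the second relation and \eqref{eq:Tprime} give $T_t'(\gamma)<1$. \qed

\section{Proof of the state evolution result}\label{app:SE}

We first show that the limiting moments of polynomial iterations depend on the design only through $\nu$. We then compute them for a rotationally invariant matrix. Write $\bA=\diag(\bs)\bA^\circ\diag(\bs)$.

\subsection{Graph sums}

\begin{lemma}\label{lem:graph}
Attach a polynomial $P_e$ to each edge of a connected even graph. Then
\[
\frac1p\sum_i\prod_{e=(u,v)}P_e(\bA^\circ)_{i_ui_v}
\]
converges to a limit that depends only on the graph, the polynomials and $\nu$.
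\end{lemma}

\begin{proof}
We use induction on the number of edges. With no edges the value is $1$. Write each $P_e$ as the constant $\nu(P_e)$ plus a $\nu$-centered polynomial. A constant contracts its edge, or deletes it if it is a loop, and the graph stays connected and even. So we may assume that all $P_e$ are centered. By \eqref{eq:incoh}, all entries of the edge matrices are then at most $\mu=o(1)$ in absolute value.

If there is a loop, only the diagonal of its matrix matters, and Lemma~\ref{lem:MS} shows that the limit is $0$. If there is no loop but some vertex has degree two, summing over its label merges two edges, and induction applies. Assume now that there are no loops and that all degrees are at least four. We show that the limit is $0$.

Let $\cU$ be an inclusion-minimal nonempty set of vertices with at most two boundary edges. It may be the whole vertex set. We have $|\cU|\ge2$, and each nonempty proper subset of $\cU$ has at least four boundary edges. So a partition of $\cU$ into $r\ge2$ parts is crossed by at least $(4r-2)/2=2r-1$ edges inside $\cU$. By Lemma~\ref{lem:trees}, the graph induced on $\cU$ has two edge-disjoint spanning trees even after one edge is removed.

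Fix $a,b\in\cU$ and vectors $\bu,\bv\in\R^p$. Bound the edges outside the two trees by $\mu$, and separate the trees by Cauchy--Schwarz. The rows of the edge matrices have bounded Euclidean norm, so we can sum over each tree starting from its leaves. This gives
\begin{align}\label{eq:block}
\sum_{(i_w)_{w\in\cU}}|u_{i_a}v_{i_b}|\prod_{e=(w,w')\text{ inside }\cU}\big|P_e(\bA^\circ)_{i_wi_{w'}}\big|\le C\mu\,\|\bu\|_2\|\bv\|_2 .
\end{align}

If $\cU$ is the whole vertex set, take $\bu=\bv=(1,\dots,1)$ to conclude. Otherwise $\cU$ has exactly two boundary edges. Let $a,b\in\cU$ be their endpoints, possibly equal. Summing over the remaining labels in $\cU$ defines a matrix indexed by $(i_a,i_b)$, which has operator norm at most $C\mu$ by \eqref{eq:block}. Hence $\cU$ and its two boundary edges can be replaced by a single edge whose matrix has norm at most $C\mu$. The new graph is connected and even, and Lemma~\ref{lem:MS} concludes the proof.
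\end{proof}

A \emph{program} is a vector obtained from $\bth$, the $\bg^j$ and the all-ones vector by a fixed finite sequence of linear combinations, entrywise products and multiplications by $\bA$.

\begin{lemma}\label{lem:prog}
For each program $\bv$, the average $p^{-1}\sum_iv_i$ converges in $L^2$ to a constant. This constant depends on the design only through $\nu$.
\end{lemma}

\begin{proof}
By linearity, we may assume that $\sum_iv_i$ is a sum over the labelings of a tree. Each edge carries an entry of $\bA$, and each vertex carries a monomial in $(\theta_i,g_i^0,\dots,g_i^{L+1})$.

Group the labelings by the partition of the vertices that they induce. The expectation over $\bth$ and the $\bg^j$ depends only on this partition. The expectation over the signs is $1$ if the quotient graph is even, and $0$ otherwise. So $\E\sum_iv_i$ is a fixed linear combination of sums over injective labelings of connected even graphs, with $\bA^\circ$ on the edges. By M\"obius inversion, each of these is a fixed combination of unrestricted sums over further quotients, which are again connected and even. Lemma~\ref{lem:graph} gives convergence of the mean.

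For the second moment, use two copies of the tree. Partitions that join the copies give connected quotients, and contribute $O(p)$ to $\E(\sum_iv_i)^2$. For the other partitions the expectations factorize. The injective sums factorize too, up to terms that join the copies, which are again $O(p)$. So the variance of the average is $O(1/p)$.
\end{proof}

\subsection{Construction of the limit}

Let $\psi_0=1,\psi_1,\dots$ be the orthonormal polynomials of $\nu$. There are finitely many if $\nu$ has finite support. Take independent variables $\Theta\sim\pi$ and $g^j,Z_{a,r}\sim\mathsf N(0,1)$, where $a\ge1$ and $r\ge1$ indexes the nonconstant $\psi_r$. Let $\cH$ be the $L^2$ space that they generate, and let $\cZ$ be the closed span of the $g^j$ and $Z_{a,r}$.

Finite products of orthonormal polynomials in the individual variables form an orthonormal basis of $\cH$, since $\pi$ is subgaussian. List the basis elements other than the $Z_{a,r}$ as $f_1,f_2,\dots$, in such a way that $f_a$ involves no $Z_{a',r}$ with $a'\ge a$. To do this, fix any enumeration and take at each step the first unused admissible element. One always exists, because infinitely many elements involve only $\Theta$ and the $g^j$. Note that the $g^j$ appear in the list.

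The space $\cH$ is the orthogonal sum over $a$ of the closed spans of $\{f_a,Z_{a,1},Z_{a,2},\dots\}$. Identify each summand with $L^2(\nu)$ by $f_a\leftrightarrow\psi_0$ and $Z_{a,r}\leftrightarrow\psi_r$. Let $A$ act on each summand as multiplication by $\lambda$. Properties (S1) and (S2) follow at once.

Now define vectors recursively. Let $\bff_a$ be the polynomial $f_a$ evaluated entrywise at $\bth$, the $\bg^j$ and the earlier $\bz_{a',r}$, and let $\bz_{a,r}=\psi_r(\bA)\bff_a$. In this way every polynomial $P$ in the variables defines a program $\bP$. The element $AP$ is again a polynomial, and we write $\bP^A$ for its program.

\begin{lemma}\label{lem:haar}
For every polynomial $P$, we have $p^{-1}\sum_iP_i\to\E P$ in $L^2$, and $\nn{\bA\bP-\bP^A}\to0$.
\end{lemma}

\begin{proof}
Both claims concern averages of programs. By Lemma~\ref{lem:prog}, we may identify the limits using any design with the same $\nu$. Take $\bA=\bO^\sT\bLa\bO$, where $\bO$ is Haar distributed and $\bLa$ is diagonal, with entries in the support of $\nu$ and empirical law tending to $\nu$. Such matrices satisfy \eqref{eq:incoh} almost surely \cite[Section 2.3]{DSL24}, and their law is invariant under conjugation by signs. So the averages of all programs converge in probability to the same constants as before.

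For the second claim it suffices to treat basis elements $P$. Then $\bA\bP-\bP^A=R(\bA)\bff_a$ for some $a$ and a polynomial $R$ that vanishes on the support of $\nu$. This vector is zero for our choice of $\bLa$.

For the first claim, fix $a_0$, and choose $r_0$ so that $f_1,\dots,f_{a_0}$ and $P$ involve only indices $r\le r_0$. We prove the following by induction on $a\le a_0$: the vectors $\bz_{a',r}$, for $a'\le a$ and $r\le r_0$, can be coupled within $o_P(\sqrt p)$ to independent standard Gaussian vectors that are independent of $\bth$ and the $\bg^j$. This gives weak convergence of the joint empirical law of the coordinates. It also gives convergence of the empirical moments, since all of them are bounded in probability. The first claim then follows by taking $a_0$ large.

Assume the statement for $a-1$. Let $\cV$ be spanned by the $\bff_{a'}$ and $\bz_{a',r}$ with $a'<a$ and $r\le r_0$. These vectors and $\bff_a$ correspond to distinct basis elements. After division by $\sqrt p$, they are therefore asymptotically orthonormal.

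So far, $\bO$ has been used only to compute $\bO\bff_{a'}$ and $\bO^\sT\psi_r(\bLa)\bO\bff_{a'}$ for $a'<a$. Conditionally on these computations, it is a uniformly random isometry from $\cV^\perp$ to $(\bO\cV)^\perp$. Hence $\bO\bff_a$ is within $o_P(\sqrt p)$ of a standard Gaussian vector $\bh$ independent of the past.

By the law of large numbers, the vectors $\psi_r(\bLa)\bh/\sqrt p$, $0\le r\le r_0$, are asymptotically orthonormal and asymptotically orthogonal to $\bO\cV$. Condition also on $\bO\bff_a$ and use the conditional uniformity of $\bO$ again. It follows that the vectors $\bz_{a,r}=\bO^\sT\psi_r(\bLa)\bO\bff_a$, $1\le r\le r_0$, are within $o_P(\sqrt p)$ of fresh independent standard Gaussian vectors. This completes the induction.
\end{proof}

\subsection{Completing the proof of Proposition~\ref{prop:SE}}

Define $\bv\leadsto\xi$ to mean that $\limsup_p\nn{\bv-\bP}\to0$ as the polynomial $P$ tends to $\xi$ in $\cH$. By Lemma~\ref{lem:haar}, $\nn{\bP}\to\|P\|$ for every polynomial. So the definition does not depend on the approximating sequence. The relation is linear, norms and inner products converge, and (S4) follows by a diagonal argument.

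The second claim of Lemma~\ref{lem:haar} and the bound $\|\bA\|_\op\le\kappa$ show that $\bv\leadsto\xi$ implies $\bA\bv\leadsto A\xi$. The Weierstrass theorem extends this to $f(\bA)$.

Finally, let $\bv_j\leadsto\xi_j$ for $j\le k$, let $P$ be a polynomial, and let $i$ be a uniformly random index. We claim that the law of $(v_{1,i},\dots,v_{k,i},P_i)$ converges in $W_2$ to that of $(\xi_1,\dots,\xi_k,P)$. When the $\bv_j$ are programs of polynomials, this follows from Lemma~\ref{lem:haar}, because the law of finitely many of the underlying variables is determined by its moments. The general case follows by approximation.

If $\varphi$ is continuous with at most linear growth, then $(\varphi(v_1,\dots,v_k)-P)^2$ is a continuous test function of at most quadratic growth. Hence
\[
\nn{\varphi(\bv_1,\dots,\bv_k)-\bP}\longrightarrow\|\varphi(\xi_1,\dots,\xi_k)-P\| .
\]
Letting $P\to\varphi(\xi_1,\dots,\xi_k)$ completes the proof of (S3). \qed

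\end{document}
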